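# Averaging the Features of Finite-Width ReLU Networks Doubles the Learning Curve Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks can be ensembled by averaging their predictors, their tangent kernels, or the features given by the square roots of those kernels. Atanasov et al. (2022) compared the three methods and found that the last two perform similarly. We ask what feature averaging converges to. For ReLU networks on $\mathbb S^{D-1}$ of any depth $L\ge3$ and any fixed width $N\ge2$, we prove that the limiting kernel has eigenvalues of order $k^{-2D}$ at frequency $k$. The averaged kernel and the infinite-width neural tangent kernel (NTK) both have eigenvalues of order $k^{-D}$. On polynomial regression with $P$ samples, feature averaging therefore improves the error from $P^{-2a}$ to $P^{-4a}$ up to logarithms, where $a=D/(D-1)$. An ensemble of narrow networks thus outperforms the infinite-width limit by a power of $P$. For two-layer networks we find the spectrum uniformly in the width and show that the improvement begins at $P\sim N$. For deep networks we show that polynomially many members suffice, and we locate the onset of the ensemble's variance-limited regime.

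## 1 Introduction

In the lazy regime, a network performs kernel regression with its empirical NTK. At finite width this kernel depends on the initialization, and its fluctuations add to the generalization error (Geiger et al., 2020). Ensembling is usually viewed as a way to remove the fluctuations and approach the infinite-width predictor.

Atanasov et al. (2022, Section 4) introduced a less familiar ensemble. They take the square root of each tangent kernel as an operator on the input distribution. This places the features of all networks in one space, where they can be averaged before regression. In their experiment at width 100, this worked about as well as averaging kernels and better than averaging predictors. The limit of the procedure was not analyzed.

We determine this limit for ReLU networks in fixed input dimension, without replacing their features by Gaussian ones. We prove the following:

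- At fixed width, the mean square root of the tangent kernel has the same spectral decay as the mean kernel. The averaged features therefore define a kernel with twice the decay exponent.
- At depth two, this kernel is comparable to the NTK on roughly the first $N$ modes, and to a multiple of the squared NTK on the rest.
- The learning curve exponent for polynomial targets doubles. No ridge parameter or stopping time lets the infinite-width NTK reach the new rate.
- A large ensemble of $M$ deep networks has error $P^{-4a}+P^{-1/(D-1)}/M$ up to logarithms, with matching upper and lower bounds.

So feature averaging changes the inductive bias as well as the variance, and the change is a finite-width effect.

### 1.1 Related Works

Existing theory of ensembles mostly concerns averaged predictors. Dern et al. (2025) study the equivalence between infinite ensembles of overparameterized random feature models and the limiting kernel predictor. Using deterministic equivalents, Ruben et al. (2025) show that no such ensemble outperforms the limiting kernel with optimal ridge. Our results show that this barrier does not extend to averaged features.

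The square-root mean is an established way to average covariance matrices and operators (Dryden et al., 2009; Pigoli et al., 2014). Guth et al. (2023) align the features of different networks by orthogonal maps and prove convergence at large width. We are not aware of earlier estimates for the spectrum of the square-root mean of finite-width neural kernels.

The spectrum of the infinite-width ReLU NTK is known (Bietti & Bach, 2021; Chen & Xu, 2021; Haas et al., 2023). So is the fact that noiseless kernel regression saturates at a rate set by the spectrum (Bordelon et al., 2020; Long et al., 2024; Wenzel, 2026). Our passage from spectra to learning curves adapts these ideas and the duality argument of Schaback (1999). Zhai et al. (2024) use unlabeled data to build smoother kernels by deliberate spectral transformations. Feature averaging also uses the input distribution, and we show that it performs such a transformation implicitly.

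Two ingredients come from harmonic analysis. One is the use of the divergence theorem to bound Fourier transforms of convex sets (see Brandolini et al., 2003). The other is the Rellich bound on normal derivatives of eigenfunctions (Christianson et al., 2015). We prove the versions we need.

## 2 Problem Setup and Notation

Let $D\ge3$, $d=D-1$ and $a=D/d$. Inputs are uniform on $\mathbb S^d$, and $\|\cdot\|$ is the norm of $L^2$ for this probability measure. The projection $\Pi_k$ onto spherical harmonics of degree $k$ has rank $n_k\asymp(1+k)^{d-1}$. The corresponding eigenvalue of $-\Delta$ is $\nu_k=k(k+d-1)$. We set $\|F\|_{H^s}^2=\sum_k(1+k)^{2s}\|\Pi_kF\|^2$.

The network is that of Atanasov et al. (2022):
$$h^{(1)}=\frac{W^{(1)}x}{\sqrt D},\qquad h^{(\ell)}=\frac{W^{(\ell)}\varphi(h^{(\ell-1)})}{\sqrt N},\qquad f_\theta=h^{(L)}\in\mathbb R .$$
Hidden layers have width $N$, the weights $\theta$ are independent standard Gaussians, and $\varphi$ is the ReLU with $\varphi'(0)=0$. We omit the output scale, which only multiplies every kernel by a constant.

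We identify $K_\theta(x,x')=\nabla_\theta f(x)\cdot\nabla_\theta f(x')$ with its operator on $L^2$. The **induced features** are
$$\psi_\theta(x)=K_\theta^{1/2}(x,\cdot)=\nabla_\theta f(x)^\top G^{-1/2}\,\nabla_\theta f(\cdot)\in L^2,$$
where $G=\mathbb E_x[\nabla_\theta f\,\nabla_\theta f^\top]$ is inverted on its range. Their coordinates in a fixed orthonormal basis are the features of Atanasov et al.

For $M$ independent networks, let $S_M=M^{-1}\sum_eK_{\theta_e}^{1/2}$. The averaged features have kernel $S_M^2$. As $M\to\infty$, kernel averaging and feature averaging give
$$\bar K=\mathbb EK_\theta\qquad\text{and}\qquad S^2,\quad\text{where } S=\mathbb EK_\theta^{1/2}.$$
By rotation invariance, $\bar K$ and $S$ act on degree $k$ as scalars $\lambda_k$ and $s_k$. Since $\mathbb E(K_\theta^{1/2}-S)^2\succeq0$, we have $s_k^2\le\lambda_k$.

The target $y$ is a fixed nonzero polynomial function on the sphere, observed without noise at $P$ independent inputs $X=\{x_i\}$. We write $f^\psi_M$, $f^\psi$, $f^K$ and $f^\infty$ for the minimum-norm interpolants with kernels $S_M^2$, $S^2$, $\bar K$ and the infinite-width NTK. The generalization error is $E_g(f)=\|f-y\|^2$.

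## 3 The Spectrum of Averaged Features

### 3.1 Feature averaging doubles the decay exponent

**Theorem 1.** *Let $L\ge3$ and $N\ge2$. For all $k\ge0$,*
$$\lambda_k\asymp s_k\asymp(1+k)^{-D},$$
*with constants depending on $D,L,N$. Thus $\bar K$ has reproducing kernel Hilbert space $H^{D/2}$, and $S^2$ has reproducing kernel Hilbert space $H^D$.*

The infinite-width NTK also has eigenvalues $\asymp(1+k)^{-D}$ for $L\ge3$ (Bietti & Bach, 2021; Chen & Xu, 2021). Its square root decays only as $k^{-D/2}$, so the limits of large width and high frequency do not commute.

The reason is that a finite network has finitely many tangent features, which jump across the boundaries of its linear regions. The square root reweights these functions without changing the order of their singularities. The difficulty is that it gives large relative weight to features supported on thin regions. Appendix A shows that such regions are rare enough.

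The spectral statement extends to Bayesian networks at any strength of feature learning.

**Corollary 2.** *Let $L\ge3$ and $N\ge2$. Let $\theta$ have density proportional to $e^{-\mathcal L(\theta)}$ with respect to the Gaussian law, for any continuous loss $\mathcal L\ge0$. The $j$-th largest eigenvalue of $\mathbb EK_\theta$ is $\asymp j^{-a}$, and that of $(\mathbb EK_\theta^{1/2})^2$ is $\asymp j^{-2a}$. The constants also depend on $\mathcal L$.*

*Proof.* The density is bounded above, and bounded below on $\{|\theta|\le1\}$. Both $K_\theta$ and $K_\theta^{1/2}$ are positively homogeneous in $\theta$. Their new means therefore lie between constant multiples of their Gaussian means in the operator order. Apply Theorem 1 and the min-max principle. ∎

### 3.2 The width sets the crossover

At depth two, $\bar K$ equals the infinite-width NTK. It is supported on the degrees $\mathcal K=\{1\}\cup\{0,2,4,\dots\}$.

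**Theorem 3.** *Let $L=2$. For every $N\ge1$ and $k\in\mathcal K$, we have $\lambda_k\asymp(1+k)^{-D}$ and*
$$s_k^2\asymp\frac{\lambda_k^2}{\lambda_k+N^{-a}},$$
*with constants depending only on $D$. For $k\notin\mathcal K$, both $\lambda_k$ and $s_k$ vanish.*

The change occurs at degree $N^{1/d}$, that is, after about $N$ modes. The proof is in Appendix B.

## 4 Learning Curves

### 4.1 Narrow ensembles outperform infinite width

We say that a predictor has *rate* $R(P)$ if $E_g\gtrsim R(P)$ for every set of $P$ inputs, and $\mathbb E_XE_g\lesssim R(P/\log P)$ for $P\ge3$.

**Theorem 4.** *For $L\ge3$, let $N\ge2$. For $L=2$, let $y$ be a nonzero even polynomial plus a linear function.*

1. *The predictors $f^\infty$ and $f^K$ have rate $P^{-2a}$. The lower bound holds for every linear combination of the kernel sections at $X$, and so for every ridge parameter and stopping time.*
2. *For $L\ge3$, the predictor $f^\psi$ has rate $P^{-4a}$.*
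3. *For $L=2$, the predictor $f^\psi$ has rate $P^{-2a}\min\{1,N/P\}^{2a}$, with constants independent of $N$.*

The first part is the known saturation rate, included for comparison. For $D=10$, the dimension used by Atanasov et al., the exponent rises from $20/9$ to $40/9$. At depth two, feature and kernel averaging have the same rate while $P\lesssim N$. Beyond that point, narrower members give a better rate. The proof is in Appendix C.

### 4.2 Finite ensembles and the variance-limited regime

**Theorem 5.** *Let $L\ge3$ and $N\ge2$. There is $C=C(D)$ such that, if $M\ge P^{2+1/d}(\log P)^C$, then with probability tending to one as $P\to\infty$,*
$$(\log P)^{-C}\le\frac{E_g(f^\psi_M)}{P^{-4a}+P^{-1/d}/M}\le(\log P)^C .$$

Since $2a=2+2/d$, an ensemble of size $P^{2+1/d+\varepsilon}$ beats the infinite-width NTK by a power of $P$, for any $\varepsilon>0$. The two terms balance at
$$P\approx M^{d/(4d+3)}.$$
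Up to logarithms, this is where the feature ensemble becomes variance-limited. The proof is in Appendix D.

For comparison, averaging predictors leaves a plateau that no ensemble size removes. As $P\to\infty$, each least-squares predictor converges to the projection of $y$ onto the range of $K_{\theta_e}$. Let $\delta_e$ be the distance from $y$ to that range. The limiting residual of the ensemble has inner product $M^{-1}\sum_e\delta_e^2$ with $y$. Its expected squared norm is therefore at least $(\mathbb E\delta_1^2)^2/\|y\|^2$ for every $M$. This is positive unless $y$ is linear.

## 5 Conclusion

Averaging kernels and averaging their square roots lead to different function spaces at finite width. On polynomial targets the second method doubles the learning curve exponent, and polynomially many narrow networks are enough to see the gain.

The gain relies on a smooth target and on access to the input distribution. For deep networks our constants depend on $N$, so we have not located the crossover there. We have not analyzed ensembles smaller than those of Theorem 5. In the feature-learning regime we obtain only the spectrum of Bayesian ensembles. Learning curves for kernels trained by gradient descent remain open.

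## A The Spectrum at Fixed Width

We prove Theorem 1. Constants may depend on $D,L,N$. Here and in Appendix B we use the operator monotonicity of the square root.

### A.1 The Contribution of One Linear Region

Fix an activation pattern and replace each ReLU by multiplication by its pattern bit. The preactivation of hidden neuron $j$ becomes a linear function $\mathbf a_j\cdot x$. The inputs that realize the pattern form either a null set or, up to a null set, a region
$$C=\{x\in\mathbb S^d:u_j\cdot x>0\text{ for all }j\},\qquad u_j=\pm\mathbf a_j/|\mathbf a_j|,$$
where zero vectors $\mathbf a_j$ are omitted. Write $|C|$ for its measure and $|\partial C|$ for its boundary area. By the minimax theorem,
$$r=r(C):=\max_{|z|=1}\min_ju_j\cdot z=\operatorname{dist}\big(0,\operatorname{conv}\{u_j\}\big)>0 .$$

**Lemma A.1.** *Let $\ell(x)=b\cdot x$ with $|b|=1$, and let $\sigma=\|\ell\mathbf 1_C\|$. Then*
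$$|C|\lesssim r,\qquad|\partial C|\lesssim|C|/r,\qquad r\lesssim\sup_C|\ell|\lesssim\sigma|C|^{-1/2}.$$

*Proof.* Write the point of the convex hull nearest to $0$ as $\sum_jt_ju_j$. Some $t_j$ is $\gtrsim1$. For that $j$ and all $x\in C$ we have $0<t_ju_j\cdot x\le r$. So $C$ lies in a slab of width $O(r)$.

Let $z$ attain the maximum defining $r$. The divergence theorem for $\nabla(z\cdot x)$ gives $r|\partial C|\lesssim\int_Cz\cdot x\le|C|$.

The points $z\pm rb$ lie in the closed cone over $C$ and have norm at most 2. Hence $\sup_C|\ell|\ge r/2$.

Finally, let $B$ be the part of the cone in the unit ball. For $x_0\in C$ we have $B+x_0\subset2B$. Since $\ell(x_0)=\ell(x+x_0)-\ell(x)$, homogeneity gives $|\ell(x_0)|\operatorname{vol}(B)^{1/2}\lesssim\|\ell\|_{L^2(B)}\asymp\sigma$. ∎

Let $T_C$ be the operator with kernel $\mathbf 1_C(x)\mathbf 1_C(x')\,x\cdot x'$.

**Lemma A.2.** *For $k\ge2$,*
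$$\|\Pi_k(\ell\mathbf 1_C)\|^2\lesssim k^{-2}\sigma^2/r+k^{-3}|\partial C|,\tag{1}$$
*and $\operatorname{Tr}(\Pi_kT_C^{1/2})\lesssim k^{-2}r^{-1/2}$.*

*Proof.* Let $Y$ be a unit harmonic of degree $k$, and let $H=\{u\cdot x=0\}$ be a great sphere. We first show that
$$\int_HY^2\lesssim k,\qquad\int_H(\partial_uY)^2\lesssim k^2.\tag{2}$$
The field $V=\nabla(u\cdot x)$ equals $u$ on $H$ and has bounded derivative. The divergence theorem for $Y^2V$ on a hemisphere gives the first bound.

For the second, use the field $2(V\cdot\nabla Y)\nabla Y-(|\nabla Y|^2-\nu_kY^2)V$. Its divergence is $2\nabla V(\nabla Y,\nabla Y)-(|\nabla Y|^2-\nu_kY^2)\operatorname{div}V$. Therefore
$$\int_H\big[(\partial_uY)^2-|\nabla_HY|^2+\nu_kY^2\big]\lesssim\nu_k .$$
The restriction of $Y$ to $H$ is a polynomial of degree at most $k$, so $\int_H|\nabla_HY|^2\le\nu_k\int_HY^2$. This proves (2).

Since $\Delta\ell=-d\ell$, Green's identity gives
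$$(\nu_k-d)\int_C\ell Y=\int_{\partial C}(Y\partial_n\ell-\ell\,\partial_nY).$$
The boundary lies in at most $LN$ great spheres. Cauchy–Schwarz and (2) bound the square of the right side by a constant times $|\partial C|(k+k^2\sup_C\ell^2)$. Lemma A.1 now gives (1).

The nonzero eigenvalues of $T_C$ are $D$ numbers $\sigma^2$, with eigenfunctions $\ell\mathbf 1_C/\sigma$ of the form above. Each contributes $\|\Pi_k(\ell\mathbf 1_C)\|^2/\sigma$ to the trace. This is at most $\sigma$, so by (1) it is
$$\lesssim k^{-2}\sigma/r+\min\{\sigma,\;k^{-3}|\partial C|/\sigma\}\le k^{-2}\big(\sigma/r+|\partial C|^{2/3}\sigma^{-1/3}\big).$$
Lemma A.1 gives $r|C|^{1/2}\lesssim\sigma\le|C|^{1/2}$. Both terms in the bracket are then $\lesssim|C|^{1/2}/r\lesssim r^{-1/2}$. ∎

### A.2 Thin Regions Are Rare

Fix a pattern, and let $\mathbf A(\theta)$ be the matrix with rows $\mathbf a_j$. Changing one weight by $t$ changes $\mathbf A$ by $t$ times a fixed matrix of rank at most one. Hence every minor $p(\theta)$ of $\mathbf A$ is affine in each weight separately.

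Any such polynomial $p\not\equiv0$ satisfies $\mathbb E|p|^{-3/4}<\infty$. To see this, write $p=p_1\theta_1+p_0$. If $p_1\not\equiv0$, then $\mathbb E_{\theta_1}|p|^{-3/4}\lesssim|p_1|^{-3/4}$. Otherwise $p=p_0$. Induct on the number of variables.

Suppose the pattern has a region $C$. The nearest point of $\operatorname{conv}\{u_j\}$ lies in a supporting hyperplane that misses the origin. By Carathéodory's theorem, it is a convex combination of linearly independent normals. So $r(C)$ is at least $D^{-1/2}$ times the smallest singular value of the matrix of these unit normals. That singular value is at least a constant times any maximal minor of this matrix. Since $|\mathbf a_j|\lesssim(1+|\theta|)^L$, we obtain
$$r(C)^{-1/2}\lesssim(1+|\theta|)^{LD}\sum_{p\not\equiv0}|p(\theta)|^{-1/2},\tag{3}$$
where the sum is over minors of $\mathbf A$.

On a region $C$ we have $\nabla_\theta f(x)=A_Cx$, with $A_C$ polynomial in $\theta$. By Cauchy–Schwarz, $K_\theta\preceq(\sum_C\|A_C\|^2)\sum_CT_C$. The $T_C$ have orthogonal ranges, so
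$$K_\theta^{1/2}\preceq c_1(1+|\theta|)^L\sum_CT_C^{1/2}$$
for a constant $c_1$. There are finitely many patterns. Lemma A.2, (3) and Hölder's inequality give $n_ks_k=\mathbb E\operatorname{Tr}(\Pi_kK_\theta^{1/2})\lesssim k^{-2}$ for $k\ge2$. Hence $s_k\lesssim(1+k)^{-D}$ for all $k$.

### A.3 The Lower Bound

On $\{|\theta|=1\}$ the operator norm of $K_\theta$ is bounded, so $K_\theta^{1/2}\succeq cK_\theta$ there. The length and direction of $\theta$ are independent. Homogeneity therefore gives $s_k\gtrsim\lambda_k$. It remains to prove $\lambda_k\gtrsim(1+k)^{-D}$.

Let $T_\theta\preceq K_\theta$ be the kernel of the gradient with respect to the first row of $W^{(1)}$. Let $\mathcal A$ be the following event of positive probability: $W^{(2)}_{11}>0$, all other entries of $W^{(2)}$ are negative, and all later weights are positive. On $\mathcal A$ only the first neuron of layer 2 can be active, and
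$$T_\theta(x,x')=c_\theta^2\,\chi(W^{(1)}x)\,\chi(W^{(1)}x')\,x\cdot x',$$
$$\chi(z)=\mathbf 1[z_1>U],\qquad U=\sum_{j\ge2}q_j\varphi(z_j).$$
The numbers $c_\theta,q_j>0$ do not depend on $W^{(1)}$.

Put $t=x\cdot x'$. Averaging over $W^{(1)}$ gives $c_\theta^2\sum_n\beta_nt^{n+1}$, where $\beta_n$ is the squared norm of the degree-$n$ Hermite component of $\chi$. We claim that
$$\liminf_{n\to\infty}n^{3/2}\beta_n>0.\tag{4}$$

Let $\gamma$ be the Gaussian density, let $j$ be even, and let $\omega$ be either $1$ or $z_2$. Integrating over $z_1$, and then Fourier transforming $\mathrm{He}_j\gamma$, gives
$$\mathbb E[\chi\,\omega\,\mathrm{He}_{j+1}(z_1)]=\mathbb E[\omega\,\mathrm{He}_j(U)\gamma(U)]=\mathrm{He}_j(0)\gamma(0)\int\mathbb E[\omega e^{i\xi U}]\,\pi_j(d\xi).$$
Here $\pi_j$ is the probability measure proportional to $\xi^je^{-\xi^2/2}d\xi$, which escapes to infinity as $j\to\infty$. The law of $U$ is absolutely continuous away from $0$. By the Riemann–Lebesgue lemma, the integral tends to $\mathbb E[\omega\mathbf 1_{U=0}]$. This limit is nonzero for both choices of $\omega$.

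The test function $\omega\,\mathrm{He}_{j+1}(z_1)$ has squared norm $(j+1)!$, and its Hermite degree is $j+1$ or $j+2$. Since $\mathrm{He}_j(0)^2/(j+1)!\asymp j^{-3/2}$, we obtain (4) for both parities of $n$.

By Fatou's lemma, $Q:=\mathbb E[\mathbf 1_{\mathcal A}T_\theta]$ is a power series in $t$ with nonnegative coefficients that are eventually $\gtrsim n^{-3/2}$. The Rodrigues formula gives two standard facts:

- The kernel $t^n$ has nonnegative eigenvalues, which are positive on degree $k$ when $n-k$ is even and nonnegative.
- On degree $k\ge1$, the kernel $-\sqrt{1-t}$ has eigenvalue a positive constant times $\Gamma(k-\frac12)/\Gamma(k+d+\frac12)\asymp k^{-D}$.

The Taylor coefficients of $-\sqrt{1-t}$ are $\asymp n^{-3/2}$ for $n\ge1$. Comparing coefficients shows that the eigenvalues of $Q$ are $\gtrsim k^{-D}$ for large $k$. The first fact shows that **all eigenvalues of $Q$ are positive**. Since $\bar K\succeq Q$, Theorem 1 follows. ∎

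## B Two-Layer Networks at Every Width

We prove Theorem 3. Constants depend only on $D$.

### B.1 Setting Up the Problem

For $\omega\in\mathbb S^d$ and $b\in\mathbb R^D$, define
$$\Phi_\omega b=\mathbf 1[\omega\cdot x>0]\,b\cdot x,\qquad\Psi_\omega b=\operatorname{sign}(\omega\cdot x)\,b\cdot x .$$
Then $2\Phi_\omega b=b\cdot x+\Psi_\omega b$. Let $w_i$ and $v_i$ be the input and output weights, and put $\omega_i=w_i/|w_i|$. Writing $\Phi_i=\Phi_{\omega_i}$, and similarly $\Psi_i$, we have
$$K_\theta=\frac1{ND}\sum_i\Phi_i\,(v_i^2I+w_iw_i^\top)\,\Phi_i^*.\tag{5}$$

The transform $\mathcal Cg(\omega)=\mathbb E_x[|\omega\cdot x|\,g(x)]$ acts on even degrees by multipliers $c_k$ with $|c_k|\asymp(1+k)^{-(d+3)/2}$ (Bach, 2017, Appendix D). Let $b^\perp$ be the part of $b$ orthogonal to $\omega$. Differentiation gives
$$\langle\Psi_\omega b,g\rangle=(b\cdot\omega)\,\mathcal Cg(\omega)+b^\perp\cdot\nabla\mathcal Cg(\omega).\tag{6}$$
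For even $k$, the addition theorem then gives
$$\|\Pi_k\Psi_\omega\omega\|^2=n_kc_k^2,\qquad\sum_b\|\Pi_k\Psi_\omega b\|^2=n_kc_k^2\nu_k,\tag{7}$$
where the sum is over an orthonormal basis of $\omega^\perp$.

The eigenvalues $\tau_k$ of $\mathbb E\Phi_\omega\Phi_\omega^*$ are thus $c_k^2(1+\nu_k)/4$ for even $k$, $1/(4D)$ for $k=1$, and zero otherwise. By (5), $\lambda_k\asymp\tau_k$. This proves the claims about $\lambda_k$, and $s_k^2\le\lambda_k$ handles $k\notin\mathcal K$.

### B.2 The Lower Bound

Let $n=\lceil N/2\rceil$. With probability at least $1/2$, at least $n$ of the $v_i^2$ exceed the median of their law. These variables are independent of the $\omega_i$. Hence $S\succeq c\,\mathbb EA^{1/2}$, where $A=n^{-1}\sum_{i\le n}\Phi_i\Phi_i^*$.

Fix $k\in\mathcal K$ and a unit harmonic $Y$ of degree $k$. Define
$$t=\tau_k+n^{-a},\qquad R=(A+t)^{-1},\qquad R'=(A-\Phi_1\Phi_1^*/n+t)^{-1},\qquad\Lambda=\Phi_1^*R'\Phi_1 .$$
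The means of $R$ and $R'$ act on degree $k$ as scalars $\varrho\le\varrho'$.

We first show that $\mathbb E(1+\|\Lambda\|/n)^2\lesssim1$. This is immediate for $n=1$. Otherwise let $\omega_j$ be the nearest neighbor of $\omega_1$, at distance $\rho$. We have $\|R'^{1/2}\Phi_j\|^2\le n$ and $\|\Phi_1-\Phi_j\|^2\lesssim\rho$. So $\|\Lambda\|/n\lesssim1+\rho/(nt)$. Finally, $\mathbb E\rho^2\lesssim n^{-2/d}$ and $nt\ge n^{-1/d}$.

The resolvent identity gives $\Phi_1^*R'=(I+\Lambda/n)\Phi_1^*R$. By rotation invariance, $\|\Lambda\|$ is independent of $\omega_1$. Cauchy–Schwarz now yields
$$\tau_k\varrho'=\mathbb E\langle\Phi_1^*Y,\Phi_1^*R'Y\rangle\lesssim\tau_k^{1/2}\big(\mathbb E|\Phi_1^*RY|^2\big)^{1/2}.$$
Since $AR\succeq tRAR$, it follows that
$$1-t\varrho=\mathbb E\langle Y,ARY\rangle\ge t\,\mathbb E|\Phi_1^*RY|^2\gtrsim\frac{\tau_k}{t}(t\varrho)^2 .$$
Whether $t\varrho\le1/2$ or not, we get $1-t\varrho\gtrsim\tau_k/t$. As $A^{1/2}\succeq\sqrt t\,AR$, we conclude that $s_k\gtrsim\tau_k/\sqrt t$.

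### B.3 The Upper Bound

For $k\le N^{1/d}$, the bound $s_k^2\le\lambda_k$ suffices. Let $k>N^{1/d}$ be even. Put $\rho_i=\min\{1,\min_{j\ne i}|\omega_i\pm\omega_j|\}$. We claim that for all $b_1,\dots,b_N\in\mathbb R^D$,
$$\Big\|\sum_i\Psi_ib_i\Big\|^2\gtrsim\sum_iq_i,\qquad q_i=\rho_i^3(b_i\cdot\omega_i)^2+\rho_i|b_i^\perp|^2.\tag{8}$$

Multiply the function $\omega\mapsto\rho_i^3(b_i\cdot\omega_i)+\rho_i\,b_i^\perp\cdot\omega$ by a smooth cutoff that equals one near $\omega_i$ and is supported within distance $\rho_i/2$ of it. Extend the result evenly and sum over $i$ to get a function $F$.

The supports are disjoint, so $\|F\|_{H^j}^2\lesssim\sum_i\rho_i^{d+3-2j}q_i$ for $j=0$ and $j=d+3$. The map $(b_i)\mapsto F$ is linear. Interpolation between the two bounds gives $\|F\|_{H^{(d+3)/2}}^2\lesssim\sum_iq_i$.

Thus $g=\mathcal C^{-1}F$ satisfies $\|g\|^2\lesssim\sum_iq_i$. By (6), $\langle\sum_i\Psi_ib_i,g\rangle=\sum_iq_i$. Cauchy–Schwarz proves (8).

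Now set $\kappa_i=(v_i^2+|w_i|^2)/N$ and $Z(b_1,\dots,b_N)=\sum_i\sqrt{\kappa_i}\,\Psi_ib_i$. By (5), $K_\theta$ is at most a constant times the sum of $ZZ^*$ and an operator supported on degree one. These have orthogonal ranges, so $\operatorname{Tr}(\Pi_kK_\theta^{1/2})\lesssim\operatorname{Tr}(\Pi_k(ZZ^*)^{1/2})$.

By (8), $Z^*Z\succeq c\mathcal B$, where $\mathcal B$ is block diagonal with blocks $\kappa_i[\rho_i^3\omega_i\omega_i^\top+\rho_i(I-\omega_i\omega_i^\top)]$. Therefore
$$(ZZ^*)^{1/2}=Z(Z^*Z)^{-1/2}Z^*\preceq c^{-1/2}Z\mathcal B^{-1/2}Z^*.$$
Since $\mathbb P(\rho_i<\varepsilon)\lesssim N\varepsilon^d$, we have $\mathbb E\rho_i^{-\beta}\lesssim N^{\beta/d}$ for $0<\beta\le3/2<d$. The $\kappa_i$ are independent of the $\rho_i$. Using (7),
$$s_k\lesssim\sqrt N\,c_k^2\big(N^{3/(2d)}+N^{1/(2d)}k^2\big)\lesssim N^{a/2}k^{-D}.$$
This proves Theorem 3. ∎

## C From Spectra to Learning Curves

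Every kernel in Theorem 4 has eigenvalues comparable to
$$m(k)=(1+k)^{-D}\min\{1,k_*/(1+k)\}^D,$$
on all degrees if $L\ge3$ and on $\mathcal K$ if $L=2$. In parts 1, 2 and 3 we have $k_*=\infty$, $1$ and $N^{1/d}$ respectively. It suffices to prove the rate $m(P^{1/d})^2$ uniformly in $k_*\ge1$.

Call the kernel $K$ and its Hilbert space $\mathcal H$. The function $g=K^{-1}y$ is a polynomial of the same degree as $y$, with $\|g\|\asymp1$.

### C.1 A Sampling Inequality

Let $h=(A\log P/P)^{1/d}$ for a large constant $A$. With probability at least $1-P^{-10}$, every point of the sphere is within $h$ of $X$. On this event, choose a maximal $h$-separated subset $X'\subset X$ and put $\|F\|_*^2=h^d\sum_{x\in X'}F(x)^2$. Note that $h^d|X'|\lesssim1$.

The Marcinkiewicz–Zygmund inequalities (Mhaskar et al., 2001; Dai & Xu, 2013, Chapter 5) give a constant $c>0$ such that, for small $h$ and $k_0=\lfloor c/h\rfloor$:

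- $\|F\|\lesssim\|F\|_*$ for polynomials $F$ of degree at most $k_0$.
- $\|F\|_*\lesssim(1+nh)^{d/2}\|F\|$ for polynomials $F$ of degree at most $n$.

Define $|F|_h=\|\Pi_{>k_0}F\|+\|\Pi_{>k_0}F\|_*$, where $\Pi_{>k_0}F=F-\Pi_{\le k_0}F$ pointwise. The first inequality, applied to $\Pi_{\le k_0}F$, gives
$$\|F\|\lesssim|F|_h\qquad\text{whenever }F\text{ vanishes on }X.\tag{9}$$
The second, applied to dyadic blocks of degrees, gives for $F\in\mathcal H$
$$|F|_h\lesssim\sum_{j\ge0}2^{jd/2}m(2^jk_0)^{1/2}\|F\|_{\mathcal H}\lesssim m(1/h)^{1/2}\|F\|_{\mathcal H}.\tag{10}$$
Here we used $m(2^jk_0)\lesssim2^{-jD}m(k_0)$ and $D>d$.

### C.2 Proof of Theorem 4

**Upper bound.** Let $f$ be the minimum-norm interpolant and $e=y-f$. Then $e$ vanishes on $X$, and $\|e\|_{\mathcal H}^2=\langle y,e\rangle_{\mathcal H}=\langle g,e\rangle\lesssim\|e\|$. With (9) and (10), this gives
$$\|e\|_{\mathcal H}^2\lesssim m(1/h),\qquad\|e\|^2\lesssim m(1/h)^2.\tag{11}$$
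On the exceptional event, and for bounded $P$, use $\|e\|\lesssim\|y\|_{\mathcal H}\lesssim1$. Since $m(1/h)^2\gtrsim P^{-6}$, the upper bound follows.

**Lower bound.** Let $X$ be any set of $P$ points, and let $\delta=c'P^{-1/d}$ with $c'$ small. Mollify the indicator of the complement of the $\delta$-neighborhood of $X\cup(-X)$ at scale $\delta/2$. This gives an even function $b$ with values in $[0,1]$ and derivatives of order $j$ bounded by $O(\delta^{-j})$. It vanishes on $X$ and equals one outside a set of measure $O(c'^d)$.

Let $g_0=g$ if $L\ge3$, and let $g_0$ be the even part of $g$ if $L=2$. Put $w=K^{-1}(g_0b)$. Then
$$\|w\|\lesssim\delta^{-D}+k_*^{-D}\delta^{-2D}\asymp1/m(P^{1/d}).$$
The function $w$ is orthogonal in $L^2$ to every $K(\cdot,x_i)$, because $Kw$ vanishes on $X$. For any $f$ in the span of these sections,
$$\|y-f\|\,\|w\|\ge\langle y,w\rangle=\mathbb E_x[g_0^2b]\gtrsim1 .$$
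Hence $E_g(f)\gtrsim m(P^{1/d})^2$. ∎

## D Finite Ensembles

We prove Theorem 5. Write $A\lessapprox B$ if $A\le(\log P)^{C'}B$ with probability tending to one, for an exponent $C'$ that depends only on $D$ and not on $C$. We keep $h$ and $k_0$ from Appendix C and set
$$\Xi=S_M-S,\qquad\eta=P^{2+1/d}/M\le(\log P)^{-C}.$$

The operator $\mathbb E\,\Xi^2$ has eigenvalues $(\lambda_k-s_k^2)/M\lesssim(1+k)^{-D}/M$. By rotation invariance, for almost every $x$ and all $k\ge1$,
$$\mathbb E\sup_{\|u\|\le1}|(\Pi_{>k}\Xi u)(x)|^2=\mathbb E\|\Pi_{>k}\Xi\|_{HS}^2\lesssim\frac1{kM}.\tag{12}$$
The inputs are independent of the networks. Markov's inequality therefore gives
$$\sup_{\|u\|\le1}|\Xi u|_h^2\lessapprox P^{-1/d}/M.\tag{13}$$

### D.1 Comparison with the Infinite Ensemble

Let $r_i\le R_i$ be the Euclidean distances from $x_i$ to its nearest and second nearest neighbors in $X$. Take a smooth cutoff that equals one at $x_i$ and is supported in the open ball of radius $R_i/2$. Multiply it by the affine function of slope $1/r_i$ that equals one at $x_i$ and zero at the nearest neighbor. The result $\zeta_i$ satisfies
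$$\zeta_i(x_j)=\delta_{ij},\qquad\|\zeta_i\|_{H^D}^2\lesssim r_i^{-2}R_i^{d+2-2D}=r_i^{-2}R_i^{-d}.$$
No point lies in three of the supports. Otherwise the center with the largest $R_i$ would have two neighbors closer than $R_i$. Since $D$ is an integer, it follows that $\|\sum_it_i\zeta_i\|_{H^D}^2\lesssim\sum_it_i^2\|\zeta_i\|_{H^D}^2$.

The joint density of $(r_i,R_i)$ is $\lesssim P^2(rR)^{d-1}e^{-cPR^d}$. With probability tending to one, all $r_i\ge P^{-2}$. Integrating over $P^{-2}\le r\le R$ gives
$$\mathbb E\big[r_i^{-2}R_i^{-d};\,r_i\ge P^{-2}\big]\lesssim P^{1+2/d}\log^2P,$$
where the logarithms arise only for $d=2$. Thus $\sum_i\|\zeta_i\|_{H^D}^2\lessapprox P^{2+2/d}$.

Define an operator $B$ on $L^2$ by
$$Bu=S^{-1}\Big[\Pi_{\le k_0}\Xi u+\sum_i(\Pi_{>k_0}\Xi u)(x_i)\,\zeta_i\Big].$$
By construction, $S_Mu$ and $S(I+B)u$ agree on $X$ for every $u$. Theorem 1 and (12) give
$$\mathbb E\big[\|B\|_{HS}^2\mid X\big]\lesssim\frac1M\Big(k_0^{2d+1}+\frac1{k_0}\sum_i\|\zeta_i\|_{H^D}^2\Big).$$
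Hence $\|B\|^2\lessapprox\eta$. For $C$ large, we may assume $\|B\|\le1/2$.

Let $u_0=S^{-1}y$, which is a nonzero polynomial. Let $V$ be the span of the features $S(x_i,\cdot)$. The features $S_M(x_i,\cdot)$ span $V_M=(I+B^*)V$. Write $\Pi_V$ and $\Pi_{V_M}$ for the orthogonal projections onto these spaces. The two interpolants are
$$f^\psi=Su_\infty,\quad u_\infty=\Pi_Vu_0,\qquad\qquad f_M^\psi=S_Mu_M,\quad u_M=\Pi_{V_M}(I+B)^{-1}u_0 .$$
Each unit vector of $V$ or $V_M$ is within $2\|B\|$ of the other space, so $\|\Pi_{V_M}-\Pi_V\|\le2\|B\|$. Together with (11), this gives
$$\|u_M-u_\infty\|^2\lessapprox\eta,\qquad\|u_\infty-u_0\|^2\lessapprox P^{-2a}.\tag{14}$$

The function $f_M^\psi-f^\psi=S(u_M-u_\infty)+\Xi u_M$ vanishes on $X$. By (9), (10), (13) and (14),
$$\|f_M^\psi-f^\psi\|^2\lessapprox P^{-2a}\eta+P^{-1/d}/M=2P^{-1/d}/M.\tag{15}$$
Combined with (11), this proves the upper bound in Theorem 5.

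### D.2 The Fluctuations Have Jumps

**Lemma D.1.** *There is $c>0$ such that $\mathbb P\big(k\|\Pi_{>k}K_\theta^{1/2}u_0\|^2\ge c\big)\ge c$ for all large $k$.*

*Proof.* The function $F=K_\theta^{1/2}u_0$ is linear on each region. We first show that, with positive probability, it jumps across some facet.

Suppose it almost surely has no jump. Multiply the first row of $W^{(1)}$ by $1/n$ and the first column of $W^{(2)}$ by $n$, and call the result $\theta_n$. The regions are unchanged, and the law of $\theta_n$ is equivalent to that of $\theta$. Moreover $n^{-2}K_{\theta_n}\to T_\theta$, the kernel of Appendix A.3. The piecewise linear functions without jumps on these regions form a finite-dimensional space, which is closed. Hence $T_\theta^{1/2}u_0$ almost surely has no jump.

On $\mathcal A$, this function is $\ell\mathbf 1_C$, where $\ell$ is linear and $C=\{x:\chi(W^{(1)}x)=1\}$. Suppose it is nonzero. Then $\ell$ vanishes on $\partial C$, so $C$ contains an open hemisphere. Writing $z=W^{(1)}x$, we have $C\subset\{z_1>0\}$, so $C=\{z_1>0\}$. This forces $z_2\le0$ whenever $z_1=0$. The first two rows of $W^{(1)}$ are then parallel, which has probability zero.

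So $T_\theta^{1/2}u_0=0$ almost surely on $\mathcal A$, and $\langle u_0,Qu_0\rangle=0$. This contradicts the positivity of the eigenvalues of $Q$.

Now fix $\theta$ for which $F$ has a jump. Let $(x,x')$ be a uniformly random pair at small geodesic distance $t$. The pair straddles a fixed patch of the jump with probability $\gtrsim t$. With $\mathsf P_j$ the Gegenbauer polynomial normalized by $\mathsf P_j(1)=1$,
$$t\lesssim\mathbb E(F(x)-F(x'))^2=2\sum_j(1-\mathsf P_j(\cos t))\|\Pi_jF\|^2\lesssim kt^2+\|\Pi_{>k}F\|^2 .$$
Here the constants depend on $F$. We used $1-\mathsf P_j(\cos t)\lesssim\min\{1,j^2t^2\}$, and $\|\Pi_jF\|^2\lesssim j^{-2}$ from (1). Taking $t=\varepsilon/k$ with $\varepsilon$ small gives $\liminf_kk\|\Pi_{>k}F\|^2>0$. Since this holds with positive probability, the lemma follows. ∎

### D.3 The Lower Bound

Choose $C_1$ large. If $P^{-4a}\ge(\log P)^{C_1}P^{-1/d}/M$, then (15) and Theorem 4 give $E_g(f_M^\psi)\gtrsim P^{-4a}$, as required.

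Otherwise $P^{-2a}\le(\log P)^{C_1}\eta$. By (14), $\|u_M-u_0\|^2\le(\log P)^{C_2}\eta$ with probability tending to one, for some $C_2\ge1$ independent of $C$. Put $k=\lceil(\log P)^{C_2}P^{1/d}\rceil$. Since $\Pi_{>k}y=0$ for large $P$,
$$\Pi_{>k}(f_M^\psi-y)=\Pi_{>k}\Xi u_0+\Pi_{>k}S(u_M-u_0)+\Pi_{>k}\Xi(u_M-u_0).$$

The second term has squared norm $\lesssim k^{-2D}(\log P)^{C_2}\eta=o(1/(kM))$. By (12), the third has squared norm at most $(\log P)^{C_2+1}\eta/(kM)$ with probability tending to one. This is also $o(1/(kM))$ when $C$ is large.

The first term is the average of the $M$ independent vectors $F_e=\Pi_{>k}K_{\theta_e}^{1/2}u_0$. They have mean $\Pi_{>k}y=0$. Lemma D.1 gives $\sum_e\|F_e\|^2\gtrsim M/k$ with probability tending to one. The covariance of $F_e$ is at most $\|u_0\|^2\Pi_{>k}\bar K$, so
$$\mathbb E\Big(\sum_{e\ne e'}\langle F_e,F_{e'}\rangle\Big)^2\lesssim M^2\sum_{j>k}n_j\lambda_j^2\lesssim M^2k^{-d-2}=o(M^2/k^2).$$
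Hence $\|\Pi_{>k}\Xi u_0\|^2\gtrsim1/(kM)$ with probability tending to one. It follows that
$$E_g(f_M^\psi)\gtrsim(\log P)^{-C_2}P^{-1/d}/M.$$
In the present case $P^{-4a}$ exceeds $P^{-1/d}/M$ by at most a factor $(\log P)^{C_1}$. Enlarging $C$ completes the proof of Theorem 5. ∎
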